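# The Price of Nesting in Active Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline active learning on graphs, $k$ vertices are labeled so as to maximize the objective $\Psi$ of Guillory and Bilmes. The known guarantees for general graphs require $k$ in advance, and labels bought for one budget can be useless for a larger one. We ask how well a single ordering of the vertices can serve all budgets. We show how to order any weighted graph in polynomial time so that, for every $k$, the first $(1+\epsilon)k$ vertices achieve an $\Omega(\epsilon)$ fraction of the optimum for budget $k$. This trade-off is optimal up to a constant, even on unweighted trees and with unlimited running time. Matching the optimum at every budget costs a factor of exactly $4$ in the number of labels in the worst case.

## 1. Introduction

Labels are often bought in installments. A first batch is annotated, a predictor is evaluated, and more labels are ordered if the result is poor. The final budget is then unknown when the first vertex is chosen, and no label can be returned.

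We study this situation in the model of (Guillory & Bilmes, 2009). The data points are the $n$ vertices of a similarity graph $G=(V,E,w)$, and a labeled set $L$ has quality

$$\Psi(L)=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.$$

Their bound on the prediction error for smooth labelings is proportional to $1/\Psi(L)$. We write $\mathrm{OPT}_k=\max_{|L|\le k}\Psi(L)$.

For a known budget $k$ and polynomially bounded weights, Cohen-Addad, Lattanzi and Meierhans reach the value $\mathrm{OPT}_k$ with $O(k\log n)$ labels (Cohen-Addad et al., 2025). John, Meierhans and Probst Gutenberg reach $\mathrm{OPT}_k/\tilde O(\log^{1.5}n)$ with $k$ labels (John et al., 2026).

Both papers point to the star as a warning. Its center is the right choice for $k=1$, and it is the one vertex to avoid for $k=n-1$. Whichever vertex is labeled first, a factor $n-1$ is lost at one of these two budgets. Yet one spare label repairs the mistake. This suggests our question.

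> Can a small fraction of spare labels make up for all early mistakes, on every graph and at every budget?

The answer is yes, and we determine the exchange rate. For an ordering $\pi$ of $V$, let $\pi_x$ be the set of its first $\min(\lfloor x\rfloor,n)$ vertices.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Given a graph with positive integer edge weights of total $W$ and a parameter $\epsilon\in(0,1]$, a deterministic polynomial-time algorithm finds an ordering $\pi$ such that*

$$\Psi(\pi_{(1+\epsilon)k})\ \ge\ c\,\epsilon\cdot\mathrm{OPT}_k\qquad\text{for all }k=1,\dots,n.$$

*The algorithm performs $O(n^2\log(nW))$ maximum flow computations.*

For comparison, the doubling technique (Chrobak et al., 2008) turns the two algorithms above into orderings. The first then uses $O(k\log n)$ labels. The second uses $4k$ labels and loses a factor $\tilde O(\log^{1.5}n)$. Neither factor in Theorem 1.1 depends on $n$. The guaranteed value is even attained by at most $k$ vertices of the prefix (Remark 6.5).

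The dependence on $\epsilon$ cannot be improved.

**Theorem 1.2.** *For every $\epsilon\in(0,1/20]$ there are arbitrarily large unweighted trees on which every ordering $\pi$ satisfies $\Psi(\pi_{(1+\epsilon)k})\le 20\epsilon\cdot\mathrm{OPT}_k$ for some $1\le k<n$.*

We also settle the other end of the trade-off, where no loss is allowed.

**Theorem 1.3.** *Every graph has an ordering with $\Psi(\pi_{4k})\ge\mathrm{OPT}_k$ for all $k$. On weighted graphs, $4$ cannot be replaced by a smaller constant.*

**Technical overview.** Place one unit of mass on every vertex. By the flow gadget of (Cohen-Addad et al., 2025), $\Psi(L)\ge 1/s$ means that all mass can be shipped to $L$ with congestion $s$. We raise $s$ geometrically, compute a label set at each scale, and output these sets in reverse order. We must therefore bound the number of distinct vertices used from a given scale onward. That number has to be $(1+\epsilon)k$, so we cannot afford a constant factor or a separate solution for each scale.

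We use two kinds of labels. An *anchor* serves a well-separated piece of the graph. We keep an anchor even after a better vertex appears, until another anchor takes over its piece or the separation has degraded by a factor of about $1/\epsilon$. Each new anchor can then be charged either to an unused label of the optimum or to $\Omega(1/\epsilon)$ old anchors.

In the rest of the graph, one label can absorb much more mass than a label of the optimum has to. This gives a fractional solution whose cost decays geometrically over the scales. We round it greedily. The standard submodular analysis would lose a logarithm here. We lose only a constant by using a further inequality for cuts, known in physics as monogamy of mutual information.

**Related work.** For unweighted trees, (Cesa-Bianchi et al., 2010) analyze a greedy selection rule up to constant factors in the budget. Finding the fewest labels for a fixed threshold is a case of simultaneous source location (Andreev et al., 2009), for which fast and dynamic bicriteria algorithms appear in (Henzinger et al., 2023). Covering requirements that grow online are studied in (Gupta & Levin, 2020), with polylogarithmic overhead in size. We know of no earlier study of nested solutions for $\Psi$ on general graphs.

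Nested solutions are well understood for metric $k$-center and $k$-median (Gonzalez, 1985; Mettu & Plaxton, 2003; Chrobak et al., 2008; Lin et al., 2010). There a constant factor is possible with no spare centers, which the star rules out for $\Psi$. Working from large budgets to small ones is standard in that literature. Theorem 1.3 transfers the online bidding argument of (Chrobak et al., 2008) to cuts, and only the realization by a cut function is new.

We borrow two further tools. The hierarchy in Section 4 is the cut clustering of (Flake et al., 2004), which builds on (Gomory & Hu, 1961). Lemma 5.1 is a many-set form of the inequality behind (Hayden et al., 2013), and we prove it by the contraction method of (Bao et al., 2015).

**Roadmap.** Sections 2 and 3 fix notation and state the problem. Section 4 describes what one label can absorb, and Section 5 gives the rounding procedure. We prove Theorem 1.1 in Section 6, and Theorems 1.2 and 1.3 in Section 7. Section 8 adds vertex importances.

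## 2. Preliminaries

**Graphs.** Graphs are undirected, with positive integer edge weights of total $W\ge1$. For $a\in\mathbb R^V$ and $S\subseteq V$, we write $a(S)=\sum_{v\in S}a(v)$.

**Cuts.** For disjoint sets $A$ and $B$, let $w(A,B)$ be the weight of the edges between them, and let $\partial(S)=w(S,V\setminus S)$. We use the standard inequalities

$$\partial(A)+\partial(B)\ge\partial(A\cap B)+\partial(A\cup B),\qquad \partial(A)+\partial(B)\ge\partial(A\setminus B)+\partial(B\setminus A),$$

called submodularity and posimodularity. A submodular function on a family closed under union and intersection has a unique inclusion-minimal minimizer.

**Flows.** The gadget of (Cohen-Addad et al., 2025) for a set $L$ and threshold $1/s$ adds a source and a sink to $G$. The source is joined to every vertex with capacity $1/s$, and $L$ is joined to the sink with effectively infinite capacity. The minimum cut has value

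$$\min_{C\subseteq V\setminus L}\ \partial(C)+\frac{n-|C|}{s}. \tag{1}$$

One maximum flow computation finds both the smallest and the largest optimal $C$. Every optimization over sets in our algorithms has this form.

## 3. The Nested Label Selection Problem

We set $\Psi(V)=\infty$. Note that $\Psi$ is monotone under inclusion.

**Definition 3.1** (Slack and Loss). An ordering $\pi$ has *slack* $\sigma$ and *loss* $\rho$ if $\rho\cdot\Psi(\pi_{\sigma k})\ge\mathrm{OPT}_k$ for all $k=1,\dots,n$.

We compare solutions at different scales through the mass that their labels receive.

**Definition 3.2** (Load). A *load* is a vector $a\in\mathbb R_{\ge0}^V$. It is *$t$-routable* if

$$\big|\,a(C)-|C|\,\big|\le t\,\partial(C)\qquad\text{for all }C\subseteq V.$$

**Lemma 3.3.** *If $\Psi(L)\ge1/t$, then some $t$-routable load is supported on $L$.*

*Proof.* By (1), the gadget for $L$ and threshold $1/t$ has a flow of value $n/t$, which saturates all source edges. Take this flow to be a sum of source-sink paths, multiply it by $t$, and let $a(v)$ be the amount passing from $v$ to the sink. The net flow leaving $C$ along edges of $G$ is $|C|-a(C)$, and each edge $e$ carries at most $t\,w(e)$. $\square$

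## 4. Regions: What One Label Can Absorb

**Definition 4.1** (Region). For a *scale* $s>0$, let

$$g_s(S)=|S|+s\,\partial(S),\qquad \mu_s(v)=\min_{S\ni v}g_s(S).$$

The *region* $R_s(v)$ is the inclusion-minimal set attaining this minimum.

By (1), $\mu_s(v)$ is the largest mass that $v$ alone can absorb with congestion $s$. The next lemma collects standard properties of these cuts (cf. Flake et al., 2004).

**Lemma 4.2.** *Let $u,v\in V$.*

1. *If $u\in R_s(v)$, then $R_s(u)\subseteq R_s(v)$.*
2. *If $u\notin R_s(v)$ and $v\notin R_s(u)$, then $R_s(u)\cap R_s(v)=\emptyset$.*
3. *If $s\le s'$, then $R_s(v)\subseteq R_{s'}(v)$.*

*Proof.* For the first two items, let $A=R_s(u)$ and $B=R_s(v)$. In the first, $g_s(A\cup B)\ge g_s(B)$, so submodularity gives $g_s(A\cap B)\le g_s(A)$. Since $u\in A\cap B$, minimality forces $A\subseteq B$.

In the second, $u\in A\setminus B$ and $v\in B\setminus A$. With posimodularity we get

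$$g_s(A)+g_s(B)\le g_s(A\setminus B)+g_s(B\setminus A)\le g_s(A)+g_s(B)-2|A\cap B|.$$

For the third, let $A=R_s(v)$ and $B=R_{s'}(v)$. Submodularity and $g_{s'}(A\cup B)\ge g_{s'}(B)$ give

$$\partial(A\cap B)-\partial(A)\le\partial(B)-\partial(A\cup B)\le|A\setminus B|/s'\le|A\setminus B|/s.$$

Hence $g_s(A\cap B)\le g_s(A)$, and again $A\subseteq B$. $\square$

**Lemma 4.3.** *If $R=R_s(v)$ and $Y\subseteq R\setminus\{v\}$, then*

$$g_s(Y)\le2s\,w(Y,R\setminus Y)\qquad\text{and}\qquad|Y|\le s\,w(Y,R\setminus Y).$$

*Proof.* We have $g_s(Y)+g_s(R\setminus Y)=g_s(R)+2s\,w(Y,R\setminus Y)$ and $g_s(R\setminus Y)\ge g_s(R)$. This gives the first bound. The second follows because $\partial(Y)\ge w(Y,R\setminus Y)$. $\square$

**Definition 4.4** (Cluster). The *clusters* at scale $s$ are the inclusion-maximal regions. For each cluster $S$ we fix a *center*, that is, a vertex $v$ with $R_s(v)=S$. The cluster is *isolated* if $g_s(S)\le16|S|$, and *open* otherwise.

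By Lemma 4.2, the clusters at each scale partition $V$. Moreover, a region at scale $s$ lies inside a single cluster at every scale $s'\ge s$.

**Lemma 4.5.** *Let $S$ be a cluster at scale $s$, and let $R\subseteq S$ be a region at a scale $s'\le s$. Then $g_{s'}(R)\le g_s(S)$. If $s'\le s/16$, then also*

- *$g_{s'}(R)\le g_s(S)/8$ when $S$ is open, and*
- *$g_{s'}(R)\le2|S|$ when $S$ is isolated.*

*Proof.* The set $S$ competes in the minimum that defines $R$, so $g_{s'}(R)\le g_{s'}(S)\le g_s(S)$. If $s'\le s/16$, then $g_{s'}(S)\le|S|+g_s(S)/16$, which gives both items. $\square$

## 5. Greedy Rounds Fractional Label Sets

A vertex $v$ with load $a(v)$ can be viewed as an $a(v)/\mu_s(v)$ fraction of a label. In this section we turn such fractions into actual labels. The scale $s$ is fixed, and we write $g=g_s$ and $\mu=\mu_s$.

**Lemma 5.1** (Monogamy). *Let $S_1,\dots,S_p\subseteq V$. Let $P_i$ consist of the vertices that lie in $S_i$ and in no other of these sets, and let $U_j$ consist of the vertices that lie in at least $j$ of them. Then*

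$$\sum_i g(S_i)\ge\sum_{j\ge1}g(U_j)\qquad\text{and}\qquad\sum_i g(S_i)\ge\sum_i g(P_i)+\sum_{j\ge3}g(U_j).$$

*Proof.* Fix one of the two inequalities. The membership vector $x\in\{0,1\}^p$ of a vertex in the sets on the left determines its membership vector $\phi(x)$ in the sets on the right, and $\phi(0)=0$.

Turning on one bit of $x$ changes exactly one bit of $\phi(x)$. For the first inequality this is clear. For the second, going from no set to one enters some $P_i$, going from one set to two leaves it, and going from $j-1$ to $j\ge3$ sets enters $U_j$.

Hence $\|\phi(x)-\phi(y)\|_1\le\|x-y\|_1$ for all $x,y$. So every edge is cut at most as often on the right as on the left. Taking $y=0$ shows that every vertex is counted at most as often. $\square$

Let $D_s(C)=|C|-s\,\partial(C)$ be the *deficit* of $C$. For a fixed set $X$ and $S\subseteq X$, define

$$h_X(S)=D_s(X)-D_s(X\setminus S)=g(S)-2s\,w(S,V\setminus X),$$

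and for $v\in X$ define

$$\mathrm{gain}_X(v)=\min_{v\in S\subseteq X}h_X(S).$$

The next lemma says that if $X$ has a small boundary, then few of its vertices have a gain much smaller than $\mu$.

**Lemma 5.2.** *Suppose that $h_X(S)\ge0$ for all $S\subseteq X$. Then there is a set $U\subseteq X$ with $h_X(U)\le4s\,\partial(X)$ such that $\mathrm{gain}_X(v)>\mu(v)/2$ for all $v\in X\setminus U$.*

*Proof.* Write $h=h_X$, and call $v\in X$ weak if $\mathrm{gain}_X(v)\le\mu(v)/2$. Let $S(v)$ be the inclusion-minimal set attaining $\mathrm{gain}_X(v)$. Since $h$ is submodular, the proof of Lemma 4.2(1) shows that $u\in S(v)$ implies $S(u)\subseteq S(v)$.

Choose a minimal family of weak vertices $v_1,\dots,v_p$ whose sets $S_i=S(v_i)$ cover all weak vertices. In the notation of Lemma 5.1 we have $v_i\in P_i$, since otherwise $S_i$ would lie inside another set of the family. Thus $g(P_i)\ge\mu(v_i)\ge2h(S_i)$.

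The function $b(S)=2s\,w(S,V\setminus X)$ is additive, so $\sum_ib(S_i)=\sum_jb(U_j)$. Let $\Gamma=\sum_ih(S_i)$. The second inequality of Lemma 5.1 gives

$$\Gamma\ \ge\ \sum_ig(P_i)+\sum_{j\ge3}h(U_j)-b(U_1)-b(U_2)\ \ge\ 2\Gamma-4s\,\partial(X).$$

So $\Gamma\le4s\,\partial(X)$. The first inequality gives $\Gamma\ge\sum_jh(U_j)\ge h(U_1)$, and we take $U=U_1$. $\square$

**Greedy algorithm.** We locate the badly served part of the graph at scale $90s$, but we measure gains inside it at scale $s$.

---

**Algorithm 1** Complete$(A,s)$

Set $B\leftarrow\emptyset$ and repeat:

1. Let $X$ be the inclusion-minimal maximizer of $D_{90s}$ over the subsets of $V\setminus(A\cup B)$.
2. If $X=\emptyset$, **return** $B$.
3. Add to $B$ a vertex $v\in X$ maximizing $\mathrm{gain}_X(v)$.

---

**Analysis.** There are at most $n+1$ iterations, each using at most $n+1$ maximum flows. The algorithm does not need to know the load in the following lemma.

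**Lemma 5.3.** *The output satisfies $\Psi(A\cup B)\ge1/(90s)$. For every $9s$-routable load $a$,*

$$|B|\le4\sum_{v\notin A}\frac{a(v)}{\mu(v)}.$$

*Proof.* At termination, $D_{90s}(C)\le0$ for all $C\subseteq V\setminus(A\cup B)$. This is the first assertion.

Let $X_j$ be the set found in iteration $j$, and let $\gamma_j$ be the gain of the chosen vertex $v_j$. For $S\subseteq X_j$, optimality of $X_j$ gives $90s\,(\partial(X_j)-\partial(X_j\setminus S))\le|S|$, so $h_{X_j}(S)\ge\frac{89}{90}|S|$. Hence $\gamma_j>0$, and Lemma 5.2 applies to $X_j$.

The set $X_j\cup X_{j+1}$ was a candidate in iteration $j$. Supermodularity of $D_{90s}$ therefore gives $D_{90s}(X_j\cap X_{j+1})\ge D_{90s}(X_{j+1})$. By minimality, $X_{j+1}\subseteq X_j\setminus\{v_j\}$, and so $D_s(X_{j+1})\le D_s(X_j)-\gamma_j$. The last set is empty, which yields

$$\sum_{i\ge j}\gamma_i\le D_s(X_j)\le|X_j|. \tag{2}$$

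Now let $X=X_j$, and take $U$ from Lemma 5.2. Then

$$|U|+s\,\partial(X\setminus U)=h_X(U)+s\,\partial(X)\le5s\,\partial(X).$$

Since $a$ is $9s$-routable and $D_{90s}(X)\ge0$,

$$a(X\setminus U)\ge|X|-|U|-9s\,\partial(X\setminus U)\ge|X|-45s\,\partial(X)\ge|X|/2. \tag{3}$$

Every $v\in X\setminus U$ lies outside $A$ and has $\mu(v)<2\gamma_j$.

For $x>0$, apply (2) and (3) to the first $j$ with $\gamma_j\le x$, if there is one. This shows that

$$\sum_{i:\,\gamma_i\le x}\gamma_i\ \le\ 2\sum_{v\notin A:\ \mu(v)\le2x}a(v).$$

Integrate both sides against $dx/x^2$ over $(0,\infty)$. The left side becomes $|B|$, and the right side becomes $4\sum_{v\notin A}a(v)/\mu(v)$. $\square$

## 6. Lazy Replacement Yields a Nested Solution

**Algorithm.** Let

$$K=\lceil300/\epsilon\rceil,\qquad r=\lceil\log_{16}(nW)\rceil,\qquad s_i=16^iK/W\quad(0\le i\le r).$$

We maintain a set $A$ of *anchors*. A vertex is *covered* if it lies in the region of a current anchor at the current scale.

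---

**Algorithm 2** Order$(G,\epsilon)$

Set $A\leftarrow\emptyset$. For rounds $i=0,\dots,r$, with $s=s_i$:

1. **Merge.** While there are distinct $u,v\in A$ with $u\in R_s(v)$, remove $u$ from $A$.
2. **Retire.** Remove every $u\in A$ with $\mu_s(u)\ge K|R_s(u)|$.
3. **Create.** For every isolated cluster $S$ with fewer than $|S|/4$ covered vertices, remove the anchors in $S$ and add the center of $S$ to $A$.
4. Set $A_i\leftarrow A$, $B_i\leftarrow\text{Complete}(A_i,s)$ and $L_i\leftarrow A_i\cup B_i$.

**Return** the vertices of $L_r,L_{r-1},\dots,L_0,V$ in this order, skipping repetitions.

---

Lemma 4.2 immediately gives the following invariants.

**Observation 6.1.** *After Step 1, the regions of the anchors are disjoint, and they remain so for the rest of the round. After Steps 2 and 3, each such region $R$ has $g_s(R)<K|R|$. After Step 3, at least a quarter of every isolated cluster is covered. A covered vertex can become uncovered only in Step 2, when the unique anchor covering it retires.*

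**Analysis.** Fix $k$ with $0<\mathrm{OPT}_k<\infty$, as the other budgets are trivial. Then $t=1/\mathrm{OPT}_k$ lies in $[1/W,n]$. Let $q$ be the first round with $s_q\ge Kt$. It exists, and $s_q\le16Kt$.

Let $O$ be an optimal set for budget $k$, and let $a$ be a $t$-routable load supported on $O$ (Lemma 3.3). At every scale $s\ge s_q$, all sets $S$ satisfy $\big|a(S)-|S|\big|\le g_s(S)/K$. Since $K\ge300$, the following hold in all rounds $i\ge q$.

- **(P1)** After Steps 2 and 3, the region $R$ of each anchor has $0<a(R)<2|R|$.
- **(P2)** The region $R$ of an anchor that retires has $a(R)\le2g_s(R)/K$.
- **(P3)** An isolated cluster $S$ has $\frac{15}{16}|S|\le a(S)\le\frac{17}{16}|S|$.
- **(P4)** An open cluster $S$ has $a(S)\le(\frac1{16}+\frac1K)\,g_s(S)\le g_s(S)/15$.

We first account for the sets $B_i$. At the end of each round $i\ge q$, every uncovered $o\in O$ whose cluster $S$ is open pays a *fee* of $4a(o)/g_{s_i}(S)$.

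**Claim 6.2.** *For $i\ge q$, the fees paid in round $i$ sum to at least $|B_i|$.*

*Proof.* Let $s=s_i$. We define a load $a'$ by redistributing $a$ inside each cluster $S$.

- If $S$ is open, each anchor $u\in S$ receives $a(R_s(u))$, and the center receives the load of the uncovered vertices.
- If $S$ is isolated, its anchors share $a(S)$ in proportion to the sizes of their regions.

By (P1), (P3) and Observation 6.1, each anchor $u$ receives at most $\frac{17}4|R_s(u)|$.

Let $Y\subseteq S$ avoid the center. For each anchor $u\in Y$, Lemma 4.3 gives

$$|R_s(u)|\le|R_s(u)\cap Y|+s\,w\big(R_s(u)\cap Y,\ R_s(u)\setminus Y\big).$$

These regions are disjoint, so summing shows $a'(Y)\le\frac{17}4g_s(Y)$. Also $a(Y)\le g_s(Y)$, because $t\le s$. Both loads are nonnegative, so Lemma 4.3 applied to $S$ yields

$$|a'(Y)-a(Y)|\le\tfrac{17}4g_s(Y)\le\tfrac{17}2s\,w(Y,S\setminus Y).$$

Since $a'(S)=a(S)$, the outer inequality also holds when $Y$ contains the center, by passing to $S\setminus Y$.

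For any $C\subseteq V$, we sum over the clusters with $Y=C\cap S$ and get $|a'(C)-a(C)|\le\frac{17}2s\,\partial(C)$. As $t\le s/2$, the load $a'$ is $9s$-routable. Outside $A_i$, it is supported on centers $v$ of open clusters $S$, and these have $\mu_s(v)=g_s(S)$. The claim now follows from Lemma 5.3. $\square$

We follow the vertices of $O$ starting from the end of Step 3 in round $q$. An uncovered $o\in O$ is *fresh* if it has not been covered at any time since that moment. Otherwise it is an *orphan* of the retirement that uncovered it most recently. From now on, "retirement" and "creation" refer to events in rounds after $q$.

Consider a retirement $e$, with region $R_e$ at scale $s_e$. Its orphans lie in $R_e$, so they share a cluster in every round from that of $e$ onward. After $e$, this set of orphans can only shrink. By (P2), its total load is at most $2g_{s_e}(R_e)/K$.

**Claim 6.3.** *A vertex pays at most $1/2$ in fees while it is fresh. The fees paid by vertices while they are orphans of a given retirement sum to at most $10/K$.*

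*Proof.* Follow the cluster of a fixed vertex through the rounds in which it is open. By Lemma 4.5, the value $g_{s_i}(S)$ grows by a factor of at least $8$ from one such round to the next.

The first fee of a fresh vertex is at most $4/15$ by (P4), so its fees sum to at most $\frac4{15}\cdot\frac87<\frac12$.

In a round where the cluster $S\supseteq R_e$ is open, the orphans of $e$ together pay at most $\frac8K\cdot g_{s_e}(R_e)/g_{s_i}(S)$. In the first such round this is at most $8/K$, by Lemma 4.5. The sum is therefore at most $\frac8K\cdot\frac87<\frac{10}K$. $\square$

It remains to pay for the new anchors.

**Claim 6.4.** *A cost of $1$ per creation can be charged to fresh vertices and retirements so that*

- *the charges and fees of any vertex while it is fresh total at most $1$, and*
- *each retirement is charged at most $128/K$.*

*Proof.* Consider the moment just before a creation in a cluster $S$ at scale $s$. If $S$ contains two fresh vertices, charge $1/2$ to each. Otherwise, if $S$ contains a fresh vertex that has never paid a fee, charge $1$ to it.

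In the remaining case, $S$ contains at most one fresh vertex $o$, and this vertex has paid a fee in an earlier round. At that time it lay in an open cluster $S'\subseteq S$, at a scale $s'\le s/16$. By (P4) and Lemma 4.5,

$$a(o)\le g_{s'}(S')/15\le2|S|/15.$$

Fewer than $|S|/4$ vertices of $S$ are covered, so by (P1) they carry load at most $|S|/2$. By (P3), the orphans in $S$ therefore carry load at least

$$\Big(\frac{15}{16}-\frac12-\frac2{15}\Big)|S|\ \ge\ \frac{|S|}4.$$

A retirement $e$ with an orphan in $S$ has $R_e\subseteq S$. Its orphans carry load at most

$$2g_{s_e}(R_e)/K\le2g_s(S)/K\le32|S|/K.$$

So at least $K/128$ retirements have an orphan in $S$. We charge $128/K$ to each of them.

After the creation, all of $S$ is covered. A charged vertex is thus never fresh again, and a charged retirement never has an orphan again. Each is therefore charged at most once. Together with Claim 6.3, this proves both items. $\square$

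*Proof of Theorem 1.1.* Let $N$ be $|A_q|$ plus the number of creations, and let $Z=N+\sum_{i\ge q}|B_i|$. The set $L_q\cup\dots\cup L_r$ is a prefix of the ordering, and it has at most $Z$ vertices.

By (P1), each of the disjoint regions of the anchors in $A_q$ meets $O$. So at most $k-|A_q|$ vertices are ever fresh. There are at most $N$ retirements. Claims 6.2, 6.3 and 6.4 now give

$$Z\ \le\ |A_q|+(k-|A_q|)+\frac{138}{K}N\ \le\ k+\frac\epsilon2Z.$$

Hence $Z\le k/(1-\epsilon/2)\le(1+\epsilon)k$, and $L_q\subseteq\pi_{(1+\epsilon)k}$. By Lemma 5.3,

$$\Psi(\pi_{(1+\epsilon)k})\ge\Psi(L_q)\ge\frac1{90s_q}\ge\frac{\mathrm{OPT}_k}{1440K}\ge\frac{\epsilon\cdot\mathrm{OPT}_k}{5\cdot10^5}.$$

The algorithm does not depend on $k$, so this holds for all budgets at once. Each of the $r+1$ rounds uses $n$ maximum flows for the regions and $O(n^2)$ for Algorithm 1. $\square$

*Remark 6.5.* Only fresh vertices pay fees in round $q$, so $|L_q|\le|A_q|+\frac12(k-|A_q|)\le k$. Thus at most $k$ vertices of the prefix already attain the guarantee. In particular, for $\epsilon=1$, the best set $L_i$ of size at most $k$ is within a constant factor of $\mathrm{OPT}_k$.

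## 7. Limits of Nesting

Both lower bounds concern the existence of orderings, so they need no complexity assumption.

**Small slack.** We chain many stars together, so that wasted centers make up a fixed fraction of the larger budget.

*Proof of Theorem 1.2.* Let $b=\lfloor1/(2\epsilon)\rfloor\ge10$, and note that $5/(b-2)\le20\epsilon$. Take a path on $m$ vertices, called the spine, and attach $b$ leaves to each of them. Labeling the spine shows $\mathrm{OPT}_m\ge1$. Labeling all leaves shows $\mathrm{OPT}_{bm}\ge b$.

Suppose that some ordering violates the theorem. Its prefixes $L=\pi_{(1+\epsilon)m}$ and $L'=\pi_{(1+\epsilon)bm}$ then satisfy

$$\Psi(L)>\frac5{b-2}\qquad\text{and}\qquad\Psi(L')>\frac{5b}{b-2}>1.$$

Every spine vertex outside $L$ has at least four of its leaves in $L$. Otherwise, this vertex and its unlabeled leaves would form a set of size at least $b-2$ with boundary at most $5$. If $x$ spine vertices lie outside $L$, we get $(m-x)+4x\le|L|\le2m$. So $L$ contains at least $2m/3$ spine vertices.

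Since $\Psi(L')>1$, the set $L'$ contains every leaf. It also contains $L$. Hence $|L'|\ge bm+2m/3>(1+\epsilon)bm$, a contradiction. $\square$

With no slack at all, the optimal worst-case loss is $\Theta(n)$. The star gives the lower bound, and Theorem 1.1 with $\epsilon=1/n$ gives the upper bound.

**No loss.** We adapt the product construction of (Chrobak et al., 2008). The aim is a graph in which matching the optimum requires buying one of several disjoint sets in full.

**Lemma 7.1.** *For every $m$ there is a weighted graph with disjoint vertex sets $H_1,\dots,H_m$, where $|H_j|=j$, with the following property. If $1\le j\le m$, $|L|\le4m+4$ and $\Psi(L)\ge\mathrm{OPT}_{j+1}$, then $L$ contains some $H_i$ with $i\ge j$.*

*Proof.* Call the vertices of the sets $H_j$ hubs. Let $\delta>0$ be a small rational number, and let $\eta_j=\delta(m+2)^{-j}$. For each $j$ and each tuple in $H_j\times\dots\times H_m$, add $4m+5$ clients of level $j$. Join each such client $v$ to the set $\Gamma(v)$ of hubs in its tuple by edges of weight $\delta$, and put $\eta(v)=\eta_j$.

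Finally, join a new vertex $z$ to all other vertices. Choose these weights so that every hub has weighted degree $1$ and every client $v$ has weighted degree $1+2\delta|\Gamma(v)|-\eta(v)$. For small $\delta$, all weights are positive. Scaling them to integers does not affect the statement. For $C\not\ni z$,

$$\partial(C)=|C|+\sum_{\text{clients }v\in C}\big(2\delta\,|\Gamma(v)\setminus C|-\eta(v)\big).$$

If $C$ avoids $H_j\cup\{z\}$, then each client of level at most $j$ contributes a positive term, and every other client contributes at least $-\eta_{j+1}$. So $\mathrm{OPT}_{j+1}\ge1-\eta_{j+1}$.

Now suppose that $|L|\le4m+4$ and that $L$ contains none of the sets $H_j,\dots,H_m$. Then some client $v$ of level $j$ has $C=\{v\}\cup\Gamma(v)$ disjoint from $L$. This gives $\Psi(L)\le1-\eta_j/(m+1)<1-\eta_{j+1}$. $\square$

*Proof of Theorem 1.3.* For the upper bound, concatenate optimal sets for the budgets $1,2,4,\dots$, skipping repetitions. If $2^{i-1}<k\le2^i$, then the set for budget $2^i$ is complete after fewer than $2^{i+1}<4k$ vertices.

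For the lower bound, suppose that the graph of Lemma 7.1 has an ordering with slack $\sigma<4$ and loss $1$. Let $i_0=0$. While $i_\ell<m$, let $i_{\ell+1}$ be the index $i>i_\ell$ for which the ordering completes $H_i$ first. The sequence ends at some $i_p=m$, and the sets $H_{i_1},H_{i_2},\dots$ are completed in this order.

Put $T_\ell=i_1+\dots+i_\ell$. Lemma 7.1 with $j=i_\ell+1$ gives

$$T_{\ell+1}\le\sigma(i_\ell+2)\qquad(0\le\ell<p). \tag{4}$$

We finish with the usual online bidding calculation. For $1\le\ell<p$, the ratio $x_\ell=T_{\ell+1}/T_\ell$ exceeds $1$, and $x_1\le12$. For $\ell\ge2$, divide (4) by $T_\ell\ge\ell$ and use $1-1/x\le x/4$ to obtain

$$x_\ell\le\sigma\Big(1-\frac1{x_{\ell-1}}\Big)+\frac8\ell\le\frac\sigma4\,x_{\ell-1}+\frac8\ell.$$

Since $\sigma<4$, this recurrence would force $x_\ell<1$ after a number of steps depending only on $\sigma$. So $p$ is bounded in terms of $\sigma$, and by (4) so is $m=i_p$. Taking $m$ larger gives a contradiction. $\square$

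## 8. Extending to Vertex Importances

To limit the influence of outliers, (Cohen-Addad et al., 2025) replace the denominator $|C|$ in $\Psi$ by $f(C)$, for an importance function $f$. Our ordering handles this objective as well.

**Theorem 8.1.** *Theorem 1.1 holds for positive integer importances $f$, with the same constant $c$ and with $O(n^2\log(f(V)W))$ maximum flow computations.*

*Proof.* Give vertex $v$ mass $f(v)$, so that its source edge in the gadget has capacity $f(v)/s$. In Sections 2 to 6, replace $|S|$ by $f(S)$ wherever it measures mass. Counts of labels and anchors are unchanged. The proofs use only that mass is additive and positive on every vertex. Since now $t\in[1/W,f(V)]$, we take $r=\lceil\log_{16}(f(V)W)\rceil$. $\square$

*Remark 8.2.* Here the ordering must depend on $\epsilon$. In the tree from Theorem 1.2, give the leaves importance $F$ and the spine vertices importance $1$. The same counting shows that an ordering with slack $2$ and loss below $(b-3)/5$ has at least $2m/3$ spine vertices among its first $2m$. Its first $bm+m/2$ vertices then miss a leaf. So its loss at slack $1+1/(2b)$ is at least $bF$, which can be arbitrarily large.

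## 9. Conclusion

A learner who does not know its budget can lose a factor $\Theta(n)$ in $\Psi$. With an $\epsilon$ fraction of spare labels, the optimal worst-case loss is $\Theta(1/\epsilon)$, and it is achieved in polynomial time. With four times as many labels, an ordering with no loss exists.

The constant in Theorem 1.1 is large. We have not optimized it, and we have not implemented the algorithm. It would be useful to know whether a simpler rule achieves the same trade-off with a practical constant and fewer flow computations. The exact optimal loss for each slack between $1$ and $4$ also remains open.

## References

Andreev, K., Garrod, C., Golovin, D., Maggs, B., and Meyerson, A. Simultaneous source location. *ACM Transactions on Algorithms*, 6(1), 2009.

Bao, N., Nezami, S., Ooguri, H., Stoica, B., Sully, J., and Walter, M. The holographic entropy cone. *Journal of High Energy Physics*, 2015(9):130, 2015.

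Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G. Active learning on trees and graphs. In *COLT*, 2010.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. Incremental medians via online bidding. *Algorithmica*, 50(4), 2008.

Cohen-Addad, V., Lattanzi, S., and Meierhans, S. Algorithms and hardness for active learning on graphs. In *ICML*, 2025.

Flake, G. W., Tarjan, R. E., and Tsioutsiouliklis, K. Graph clustering and minimum cut trees. *Internet Mathematics*, 1(4), 2004.

Gomory, R. E. and Hu, T. C. Multi-terminal network flows. *Journal of the SIAM*, 9(4), 1961.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

Guillory, A. and Bilmes, J. Label selection on graphs. In *NIPS*, 2009.

Gupta, A. and Levin, R. The online submodular cover problem. In *SODA*, 2020.

Hayden, P., Headrick, M., and Maloney, A. Holographic mutual information is monogamous. *Physical Review D*, 87:046003, 2013.

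Henzinger, M., Neumann, S., Räcke, H., and Schmid, S. Dynamic maintenance of monotone dynamic programs and applications. In *STACS*, 2023.

John, J., Meierhans, S., and Probst Gutenberg, M. An approximation algorithm for graph label selection. In *ICML*, 2026. arXiv:2605.18623.

Lin, G., Nagarajan, C., Rajaraman, R., and Williamson, D. P. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8), 2010.

Mettu, R. R. and Plaxton, C. G. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.
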